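\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Processing Where You Test:\\ Obligatory-Test Scheduling with Few Migrations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider minimizing the sum of completion times on $m\ge2$ identical machines when each of $N$ jobs must first take a test that reveals its processing time. The model of Liang and Liang lets a job \emph{migrate}, that is, be tested on one machine and processed on another, and admits competitive ratios below $2$. The offline optimum never needs migration. We ask how much an online algorithm needs it.

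Without migration, the optimal deterministic competitive ratio is exactly $m$, for both uniform and arbitrary test times. More generally, suppose that at most $k$ jobs may migrate, and let
\[
r=m\tanh\left(\frac1{2m}\ln\Bigl(1+\frac{2N}{m+k}\Bigr)\right).
\]
We prove that the optimal deterministic ratio is at least $r-1$, even for uniform test times, and at most $r+O(1+\sqrt r)$, even for arbitrary test times. For uniform test times and $k=0$, it is at most $r+6$. In particular, if an $\varepsilon$-fraction of the jobs may migrate, the best deterministic ratio valid for all $m$ and $N$ is $(\frac12+o(1))\ln\frac1\varepsilon$ as $\varepsilon\to0$. These upper bounds come from balancing the square roots of the revealed processing times. Against an oblivious adversary, randomization gives a ratio below $2$ with no migration.
\end{abstract}

\section{Introduction}

In scheduling with obligatory tests, introduced by Dogeas, Erlebach and Liang~\cite{DEL}, a job has to be diagnosed before it can be served. Job $j$ has a test of known length $t_j$, whose completion reveals the length $p_j$ of its processing operation. The goal is to minimize the sum of completion times. Liang and Liang~\cite{LL} extended the model to $m$ identical machines. They proved a deterministic lower bound of $3/2$ and gave an algorithm, parallel 1-SORT, whose ratio is below $2$ for every $m$.

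One feature of their model is that the two operations of a job may run on different machines. We call this a \emph{migration}. In~\cite{LL} it appears as an obstacle to the analysis, because it breaks replication and exchange arguments. It is also a resource. A migration hands a patient to a second doctor, or moves a dismantled engine to a second workshop, and parallel 1-SORT places no limit on how often this happens. We ask what can be achieved when migrations are forbidden or rationed.

One might expect the restriction to cost little, since the machines are identical, all jobs are present at time $0$, and the offline optimum gains nothing from migration~\cite{McN}. However, we show that without migration the optimal deterministic ratio is exactly $m$ for every $m\ge2$. This is the guarantee that an offline scheduler obtains by switching off all machines but one.

Approaching the ratio $m$ takes exponentially many jobs, so we also determine how the ratio depends on the number $N$ of jobs and on a budget of $k$ migrations. Throughout the paper,
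\begin{equation}\label{eq:r}
\Lambda:=\ln\Bigl(1+\frac{2N}{m+k}\Bigr),
\qquad
r:=m\tanh\frac{\Lambda}{2m}.
\end{equation}
The optimal deterministic ratio is $r$ up to lower-order terms; see Table~\ref{tab}. The quantity $r$ is close to $\Lambda/2$ when $\Lambda\ll m$ and close to $m$ when $\Lambda\gg m$. For example, with uniform tests, no migration and $m\ge\Lambda^{3/2}$, the optimal ratio is $\frac12\ln(1+N/m)+O(1)$. A deterministic guarantee independent of $m$ and $N$ requires a budget proportional to $N$, and every such budget suffices.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|c|c|c|c}
\toprule
\textbf{Test times}&\textbf{Migrations}&\textbf{Jobs}&\textbf{Lower bound}&\textbf{Upper bound}\\
\midrule
Either&unlimited&any number&$3/2$ \cite{LL}&$\frac{2(m+\varphi-1)}{m+1}$ \cite{LL,Buld}\\
\midrule
Either&$0$&any number&$m$&$m$\\
Uniform&$0$&$N$&$r-1$&$r+6$\\
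Either&at most $k$&$N$&$r-1$&$r+O(1+\sqrt r)$\\
\bottomrule
\end{tabular}
\caption{Deterministic bounds on $m\ge2$ machines. ``Either'' means that both bounds hold for uniform and for arbitrary test times, and $\varphi$ is the golden ratio. The last three rows are proved here.}
\label{tab}
\end{table}

\subparagraph{Related Work.}
Adversarial scheduling with optional tests goes back to D\"urr et al.~\cite{DEMM}. For obligatory tests on one machine, Dogeas et al.~\cite{DEL} proved that 1-SORT is $1.861$-competitive, and Buld~\cite{Buld} showed that its exact ratio is $\varphi$. For uniform tests on one machine, Rozho\v{n}~\cite{Roz} determined the optimal asymptotic ratios, which are $1.57\ldots$ for deterministic and $4/3$ for randomized algorithms. On several machines, Albers and Eckl~\cite{AE} studied optional tests under the makespan objective. In one of their variants, a job must be processed immediately after its test on the same machine, and they obtain constant ratios for it. We know of no earlier study of limited migration for obligatory tests.

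Migration has been studied as a resource in other models. Albers and Hellwig~\cite{AH} bound the number of migrations in online makespan minimization. Megow and Zondervan~\cite{MZ} determine how many machines are needed to remove migration from a feasible schedule with deadlines. Blue, Im and Lindermayr~\cite{BIL} use predictions to limit preemptions in non-clairvoyant scheduling.

Several of our tools have precedents. Choosing job sizes after seeing their machines is the usual way to defeat non-clairvoyant dispatching; see, e.g.,~\cite{ADHP}. The matrix $(q^{|i-i'|})$ in our lower bound is that of Kac, Murdock and Szeg\H{o}~\cite{KMS}. The same kernel produces hyperbolic tangents in the magnitude of finite subsets of the line~\cite{LW}. Our algorithms use pairwise delays as in~\cite{DEL}, dispatching by least cost increase as in~\cite{MUV}, and the idea of delaying an operation until the clock reaches its length~\cite{HV}.

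\subparagraph{Paper Organization.}
Section~\ref{sec:pre} fixes notation and estimates the optimum. Section~\ref{sec:overview} explains the main ideas. Section~\ref{sec:LB} proves the lower bound, and Section~\ref{sec:alg} gives the algorithms. Section~\ref{sec:con} lists what remains open.

\section{Preliminaries}\label{sec:pre}

\subparagraph{Problem Definition.}
There are $m\ge2$ identical machines and a set $J=\{1,\dots,N\}$ of jobs, all present at time $0$. Job $j$ has a test $\tau_j$ of known length $t_j\ge0$ and a processing operation $\pi_j$ of length $p_j\ge0$. When $\tau_j$ completes, $p_j$ becomes known and $\pi_j$ may be started, then or later. Operations are not preempted. Test times are \emph{uniform} if all $t_j$ equal $1$. We index the jobs so that $t_1\le\dots\le t_N$, and call $\sigma_j:=t_j+p_j$ the \emph{size} of $j$. An operation $o$ starts at time $S(o)$ and completes at time $C(o)$. The cost of a schedule is $\sum_jC_j$, where $C_j:=C(\pi_j)$. Job $j$ \emph{migrates} if $\tau_j$ and $\pi_j$ run on different machines.

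\subparagraph{Competitive Ratio.}
We write $\ALG$ for the cost of the online algorithm and $\OPT$ for the optimal offline cost. For an integer $0\le k\le N$, consider the deterministic algorithms that never migrate more than $k$ jobs. Let $\rho(m,N,k)$ be the infimum of all $c$ such that one of them satisfies $\ALG\le c\cdot\OPT$ on every instance with $N$ jobs. Define $\rho_{\mathrm u}(m,N,k)$ likewise for uniform test times, so that $1\le\rho_{\mathrm u}\le\rho$.

We use two elementary facts about $z\tanh(\lambda/2z)$ for $z,\lambda>0$. It is increasing in both variables, and it is $\frac12$-Lipschitz in $\lambda$. Also, $r\le\min\{m,\Lambda/2\}$.

\subparagraph{The Offline Optimum.}
Let
\[
B:=\sum_{j\in J}\sigma_j,
\qquad
Q:=\sum_{j\in J}\sum_{l\in J}\min\{\sigma_j,\sigma_l\}.
\]
Clearly $B\le\OPT$. The following estimates are classical~\cite{EEI}. We include a proof to show that they hold whether or not the optimum may migrate.

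\begin{lemma}\label{lem:opt}
$Q+mB\le2m\,\OPT\le Q+2mB$.
\end{lemma}

\begin{proof}
We may discard jobs of size $0$. In any schedule, let $\mu_j$ be the mean of the times at which job $j$ is being worked on. A job never occupies two machines at once, so $C_j\ge\mu_j+\sigma_j/2$. Work is done at rate at most $m$, so every set $U$ of jobs satisfies
$\sum_{j\in U}\sigma_j\mu_j\ge\frac1{2m}\bigl(\sum_{j\in U}\sigma_j\bigr)^2$.
Take $U=\{j:1/\sigma_j\ge y\}$ and integrate over $y>0$. This gives $\sum_j\mu_j\ge Q/(2m)$ and proves the first inequality.

For the second, deal the jobs cyclically to the machines from largest to smallest, and let each machine run its jobs from smallest to largest. The $a$-th largest size is counted $\lceil a/m\rceil$ times in the cost and $2a-1$ times in $Q$. Finally, $2m\lceil a/m\rceil\le(2a-1)+2m$.
\end{proof}

\section{Overview of the Techniques}\label{sec:overview}

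\subparagraph{Lower Bound.}
The adversary of~\cite{LL} chooses a processing time according to \emph{when} a job is tested. Ours chooses it according to \emph{where}. Every job tested on machine $i$ receives size $s_i$, and the $s_i$ form a geometric sequence. If $w_i$ jobs stay on machine $i$, that machine pays about $y_i^2/2$, where $y_i=w_i\sqrt{s_i}$. The optimum spreads each size over all machines and saves a factor of $m$ within each size. It pays for pairs of different sizes, but these terms decay geometrically. The ratio thus becomes a quotient of two quadratic forms in $y$, which we bound for every $y$ at once. The sizes can span a factor of about $(N/(m+k))^2$. Beyond that, $m+k$ jobs of the largest size could dominate both costs.

\subparagraph{Upper Bound.}
The worst vector $y$ for this adversary is roughly constant. This suggests equalizing, over the machines, the sum of $\sqrt{p_j}$ over the jobs kept there. We call this sum the \emph{root load}, and allow only machines of small root load to test. A machine of root load $R$ pays at most about $R^2/2$ for processing. Conversely, suppose that many machines have root load at least $R$. We sample one job from each and place it on a logarithmic scale. The bound $N$ on the number of jobs, together with the term $mB$ in Lemma~\ref{lem:opt}, lets us close this scale into a circle of length about $\Lambda$. The optimum pays for every pair of nearby points, and it pays least when the points are equally spaced. Equal spacing is the geometric sequence of the lower bound, which is why the two bounds meet.

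\section{Lower Bounds}\label{sec:LB}

\begin{definition}[The machine-dependent adversary]\label{def:adv}
Let $h:=m+k$ and suppose that $N>3h$. Put
\[
\Lambda_0:=\ln\frac N{3h},\qquad q:=e^{-\Lambda_0/m},\qquad s_i:=q^{-2(i-1)}\quad(1\le i\le m).
\]
All $N$ jobs have test time $1$. A job tested on machine $i$ receives processing time $s_i-1$.
\end{definition}

Against a deterministic algorithm, this rule produces a fixed instance on which the algorithm repeats the same run.

\begin{theorem}\label{thm:lb}
For all $m\ge2$ and $0\le k\le N$, we have $\rho_{\mathrm u}(m,N,k)\ge r-1$. If $N>3(m+k)$, then
\[
\rho_{\mathrm u}(m,N,k)\ge m\tanh\frac{\Lambda_0}{2m}.
\]
\end{theorem}

Fix an algorithm that migrates at most $k$ jobs, and run it against the adversary. Let $w_i$ be the number of jobs that are both tested and processed on machine $i$, and let $y_i:=w_i\sqrt{s_i}$. We apply the completion thresholds of~\cite{LL} to each machine separately. The $X$-th of these $w_i$ jobs to complete does so no earlier than $Xs_i$. Hence
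\begin{equation}\label{eq:lbalg}
\ALG\ge\sum_{i=1}^m\sum_{X=1}^{w_i}Xs_i\ge\frac12\sum_{i=1}^my_i^2.
\end{equation}

\begin{lemma}\label{lem:form}
On the resulting instance, $2m\,\OPT\le\sum_{i,i'=1}^mG_{ii'}\,y_iy_{i'}$, where
\[
G_{ii'}:=q^{|i-i'|}+q^{i+i'-1}+q^{2m+1-i-i'}.
\]
\end{lemma}

\begin{proof}
Let $W:=\sum_iw_is_i$. Pairs of non-migrating jobs contribute
\[
\sum_{i,i'}w_iw_{i'}\min\{s_i,s_{i'}\}=\sum_{i,i'}q^{|i-i'|}y_iy_{i'}
\]
to $Q$. All other pairs contribute at most $2kW+k^2s_m$. Moreover, $B\le W+ks_m$. Lemma~\ref{lem:opt} therefore gives
\[
2m\,\OPT\le\sum_{i,i'}q^{|i-i'|}y_iy_{i'}+2hW+h^2s_m.
\]
The last two terms of $G$ contribute $\alpha^2+\beta^2$ to the quadratic form, where
\[
\alpha:=\sum_iq^{i-1/2}y_i=\sqrt q\,\sum_iw_i,
\qquad
\beta:=\sum_iq^{m-i+1/2}y_i=q^{m-1/2}\,W.
\]
We have $2hW\le\beta^2+h^2q^{1-2m}$ and $s_m\le q^{1-2m}$. Since $q^{-m}=N/(3h)$ and $\sum_iw_i\ge N-k\ge2N/3$, it follows that
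\[
2hW+h^2s_m\le\beta^2+2h^2q^{1-2m}=\beta^2+\tfrac29qN^2\le\beta^2+\alpha^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
If $N\le3h$, then $r\le\frac12\ln7<1$ and there is nothing to prove. Suppose that $N>3h$. As $i'$ ranges over $1,\dots,m$, the integers $i'$, $1-i'$ and $2m+1-i'$ cover $1-m,\dots,2m$ exactly once. Thus every row of $G$ satisfies
\[
\sum_{i'=1}^mG_{ii'}=\sum_{a=1-m}^{2m}q^{|i-a|}\le\frac{1+q}{1-q}=\coth\frac{\Lambda_0}{2m}.
\]
The matrix $G$ is symmetric and nonnegative, and $y_iy_{i'}\le(y_i^2+y_{i'}^2)/2$. Lemma~\ref{lem:form} and~\eqref{eq:lbalg} now give
\[
2m\,\OPT\le\coth\Bigl(\frac{\Lambda_0}{2m}\Bigr)\sum_iy_i^2\le2\coth\Bigl(\frac{\Lambda_0}{2m}\Bigr)\ALG.
\]
This proves the second claim. The first follows from the Lipschitz property, because $\Lambda-\Lambda_0=\ln(6+3h/N)<\ln7<2$.
\end{proof}

\section{Algorithms}\label{sec:alg}

We first match the lower bound when the number of jobs is unbounded. We then prove an inequality for root loads and use it in two algorithms, one for uniform tests without migration and one for the general problem.

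\subsection{The Exact Ratio without Migration}

On one machine, 1-SORT~\cite{DEL} repeatedly runs a shortest available operation. We break ties in favour of processing operations, and then by job index.

\subparagraph{Cyclic 1-SORT.}
Deal jobs $1,\dots,N-1$ cyclically to the machines, and run 1-SORT on each machine. The first machine to finish its share tests and processes job $N$.

\begin{theorem}\label{thm:cyclic}
For $m\ge2$ and arbitrary test times, cyclic 1-SORT is $m$-competitive and migrates no job.
\end{theorem}

Suppose that jobs $j<l$ share a machine that runs 1-SORT. Their \emph{mutual delay} $\Delta_{jl}$ is the work done on $j$ before $C_l$ plus the work done on $l$ before $C_j$. The cost of the machine is the sum of the sizes of its jobs plus the sum of their mutual delays.

\begin{lemma}\label{lem:pair}
The value $\Delta_{jl}$ does not depend on the other jobs on the machine, and
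\[
\Delta_{jl}\le\min\{\sigma_j,\sigma_l\}+\min\{\sigma_j,t_l\}.
\]
\end{lemma}

\begin{proof}
The test $\tau_j$ precedes $\tau_l$. If $p_j\le t_l$, then $\pi_j$ also precedes $\tau_l$, so $\Delta_{jl}=p_j+t_j$. Here $p_j\le\min\{\sigma_j,\sigma_l\}$ and $t_j\le\min\{\sigma_j,t_l\}$. If $p_j>t_l$, then both tests run first, followed by the shorter processing operation. Thus $\Delta_{jl}=t_j+\min\{p_j,p_l\}+t_l$. Here $t_j+\min\{p_j,p_l\}\le\min\{\sigma_j,\sigma_l\}$ and $t_l=\min\{\sigma_j,t_l\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cyclic}]
Jobs $j<l<N$ share a machine exactly when $l-j\equiv0\pmod m$. Since $t_l\le\sigma_{l+1}$, Lemma~\ref{lem:pair} gives
\[
\Delta_{jl}\le\min\{\sigma_j,\sigma_l\}+\min\{\sigma_j,\sigma_{l+1}\}.
\]
As $m\ge2$, no pair of jobs appears twice on the right-hand sides of these inequalities. The mutual delays therefore sum to at most $(Q-B)/2$. Job $N$ starts by time $B/m$. Using Lemma~\ref{lem:opt}, we obtain
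\[
\ALG\le B+\frac{Q-B}2+\frac Bm\le\frac{Q+mB}2\le m\,\OPT.\qedhere
\]
\end{proof}

\begin{corollary}
Fix $m\ge2$. For both uniform and arbitrary test times, the optimal deterministic competitive ratio without migration is exactly $m$. The same is true with any budget of $k=o(N)$ migrations.
\end{corollary}

\begin{proof}
In Theorem~\ref{thm:lb} we have $\Lambda_0\to\infty$ as $N\to\infty$. Theorem~\ref{thm:cyclic} matches the resulting bound.
\end{proof}

Determinism is essential here. A random assignment recovers the guarantee that the lifting theorem of~\cite{LL} gives for parallel 1-SORT.

\begin{corollary}\label{cor:rand}
Assign the jobs to machines independently and uniformly at random, and run 1-SORT on each machine. For arbitrary test times, this algorithm is $\frac{2(m+\varphi-1)}{m+1}$-competitive against an oblivious adversary, and it migrates no job.
\end{corollary}

\begin{proof}
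The optimum on one machine is $A:=(Q+B)/2\ge B$. Since 1-SORT is $\varphi$-competitive on one machine~\cite[Theorem~11]{Buld}, we have $B+\sum_{j<l}\Delta_{jl}\le\varphi A$. Two jobs share a machine with probability $1/m$, so $m\,\mathbb E[\ALG]\le\varphi A+(m-1)B$. Lemma~\ref{lem:opt} gives $m\,\OPT\ge A+\frac{m-1}2B$. As in~\cite{LL}, the quotient of these bounds is largest at $A=B$, because $\varphi\le2$.
\end{proof}

\subsection{An Inequality for Root Loads}

For sets $U,V$ of jobs, define
\[
p(U):=\sum_{j\in U}p_j,\qquad
M(U):=\sum_{j\in U}\sqrt{p_j},\qquad
\ip UV:=\sum_{j\in U}\sum_{l\in V}\min\{p_j,p_l\}.
\]
We call $M(U)$ the \emph{root load} of $U$. If $U'$ arises from $U$ by deleting at most one job, then
\begin{equation}\label{eq:local}
\ip{U'}{U'}\le M(U')^2
\qquad\text{and}\qquad
\sum_{j,l\in U,\ j<l}\min\{p_j,p_l\}\le\tfrac12\ip{U'}{U'}+p(U).
\end{equation}
For $\lambda,z>0$, let
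\[
\psi_\lambda(z):=z\Bigl(\coth\frac\lambda{2z}-1\Bigr)=2\sum_{g\ge1}ze^{-g\lambda/z},
\qquad \psi_\lambda(0):=0.
\]
The function $\psi_\lambda$ is convex, since $ze^{-c/z}$ has second derivative $c^2z^{-3}e^{-c/z}$.

The next lemma is a form of the classical fact that equally spaced points on a circle minimize convex energies.

\begin{lemma}[Circle inequality]\label{lem:circle}
For all real $u_1,\dots,u_z$ and all $\lambda>0$,
\[
\sum_{i\ne i'}e^{-|u_i-u_{i'}|}+\frac2{e^\lambda-1}\sum_{i,i'}e^{u_i-u_{i'}}\ \ge\ \psi_\lambda(z).
\]
\end{lemma}

\begin{proof}
For every real $d$,
\[
\sum_{a\in\mathbb Z}e^{-|d+a\lambda|}
\le e^{-|d|}+\sum_{a\ge1}\bigl(e^{-d-a\lambda}+e^{d-a\lambda}\bigr)
=e^{-|d|}+\frac{e^d+e^{-d}}{e^\lambda-1}.
\]
So the left-hand side of the lemma is at least $E-z$, where
$E:=\sum_{i,i'}\sum_{a\in\mathbb Z}e^{-|u_i-u_{i'}+a\lambda|}$.
The value $E$ depends only on the residues of the $u_i$ modulo $\lambda$. Sort these residues as $0\le v_1\le\dots\le v_z<\lambda$, and extend the sequence by $v_{a+z}:=v_a+\lambda$. Then
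\[
E-z=2\sum_{g\ge1}\sum_{a=1}^ze^{-(v_{a+g}-v_a)}.
\]
For each $g$ we have $\sum_{a=1}^z(v_{a+g}-v_a)=g\lambda$. By Jensen's inequality, the inner sum is at least $ze^{-g\lambda/z}$.
\end{proof}

\begin{lemma}[Root-load inequality]\label{lem:root}
Let $U_1,\dots,U_z\subseteq J$ be disjoint sets, each of root load at least $R\ge0$. For $h>0$ and $\lambda:=\ln(1+2N/h)$,
\[
\sum_{i\ne i'}\ip{U_i}{U_{i'}}+h\sum_ip(U_i)\ \ge\ R^2\psi_\lambda(z).
\]
\end{lemma}

\begin{proof}
Assume $R>0$ and $z\ge1$. Independently for each $i$, choose $j\in U_i$ with probability $\sqrt{p_j}/M(U_i)$, and set $u_i:=\ln\sqrt{p_j}$. For $i\ne i'$,
\[
\mathbb E\,e^{-|u_i-u_{i'}|}=\frac{\ip{U_i}{U_{i'}}}{M(U_i)M(U_{i'})}\le\frac{\ip{U_i}{U_{i'}}}{R^2},
\qquad
\mathbb E\,e^{u_i-u_{i'}}\le\frac{p(U_i)\,|U_{i'}|}{R^2}.
\]
The second bound also holds for $i=i'$, since $R^2\le M(U_i)^2\le p(U_i)|U_i|$ by the Cauchy--Schwarz inequality. Now take expectations in Lemma~\ref{lem:circle}, and use $2/(e^\lambda-1)=h/N$ and $\sum_{i'}|U_{i'}|\le N$.
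\end{proof}

\subsection{Uniform Tests without Migration}

In this subsection all tests have length $1$ and $k=0$. We write $\psi:=\psi_\Lambda$ and $x:=\Lambda/m$.

\subparagraph{Root-Balanced Testing.}
The algorithm tests in rounds of length $1$. Before a round, let $L_i$ be the set of jobs tested on machine $i$ so far, and compute
\[
P:=N^2+\sum_{i\ne i'}\ip{L_i}{L_{i'}}+m\sum_ip(L_i).
\]
Machine $i$ is \emph{open} if $M(L_i)^2\le P/\psi(m)$. Every open machine tests one job, as long as untested jobs remain. After the last round, each machine processes its own jobs, shortest first.

\begin{theorem}\label{thm:uniform}
For all $m\ge2$ and $N\ge1$, we have $\rho_{\mathrm u}(m,N,0)\le r+6$. The bound is achieved by root-balanced testing if $2x\le r$, and by cyclic 1-SORT otherwise.
\end{theorem}

\begin{lemma}\label{lem:open}
In every round, at least $\dfrac{mN^2}{(2+x)P}$ machines are open.
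\end{lemma}

\begin{proof}
Suppose that $z$ machines are not open. Applying Lemma~\ref{lem:root} to their sets with $h=m$ gives $P-N^2\ge P\,\psi(z)/\psi(m)$. By convexity of $\psi$,
\[
\frac{N^2}P\le1-\frac{\psi(z)}{\psi(m)}\le(m-z)\frac{\psi'(m)}{\psi(m)}
=\frac{m-z}m\Bigl(1+x+\frac x{e^x-1}\Bigr)\le\frac{m-z}m(2+x).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
If $2x>r$, then $m-r=2r/(e^x-1)<4x/(e^x-1)\le4$, and Theorem~\ref{thm:cyclic} suffices. Assume that $2x\le r$.

By Lemma~\ref{lem:open}, every round tests at least one job. The value $P$ never decreases; let $P^*$ be its value before the last round. Let $L_i'$ consist of all jobs tested on machine $i$ except the last one, and put $D:=\sum_i\ip{L_i'}{L_i'}$. A machine was open when it began its last test, so~\eqref{eq:local} gives $D\le mP^*/\psi(m)$. The pairs counted in $D$ and in $P^*$ are distinct, and $Q=N^2+\ip JJ$. Hence
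\[
P^*+D\le Q+mB\le2m\,\OPT.
\]
Set $\eta:=D/(2\,\OPT)$. Since $1+\psi(m)/m=m/r$, these two inequalities imply
\[
0\le\eta\le r,\qquad P^*/m\le2(1-\eta/m)\,\OPT.
\]

By Lemma~\ref{lem:open}, the number $T$ of rounds satisfies $NT\le N+(2+x)P^*/m$. Using~\eqref{eq:local} for the processing phase, and $N+2p(J)\le2\,\OPT$, we get
\[
\ALG\le NT+\frac D2+2p(J)\le\Bigl(2+\eta+(4+2x)\bigl(1-\frac\eta m\bigr)\Bigr)\OPT.
\]
The factor on the right is affine in $\eta$. At $\eta=0$ it equals $6+2x\le r+6$. At $\eta=r$ it equals $r+2+4(2+x)/(e^x+1)\le r+6$.
\end{proof}

\subsection{Arbitrary Tests and a Migration Budget}

With arbitrary test times we cannot finish all tests first, since a few long tests would delay many short jobs. We therefore interleave operations as 1-SORT does. The migration budget is spent on the longest processing operations found by each machine and on the jobs with the longest tests. Let
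\[
b:=\Bigl\lceil\frac m{4+\sqrt r}\Bigr\rceil,\qquad
z:=m-2b+1,\qquad
\kappa:=\Bigl\lfloor\frac k{2m}\Bigr\rfloor,\qquad
K:=m\kappa.
\]
Since $b\le(m+3)/4$, we have $z\ge(m-1)/2\ge m/4$. Also, $K\le N/2$.

\subparagraph{Root-Balanced 1-SORT.}
Machine $i$ maintains a set $L_i$ of \emph{kept} jobs and a \emph{reserve} $H_i$, both initially empty. At any time, the $b$ machines with the smallest root loads $M(L_i)$ are \emph{open}. Every job is eventually \emph{assigned} to the machine that will process it. To \emph{dispatch} job $j$ means to assign it to a machine that minimizes $\sum_l\min\{p_j,p_l\}$, where $l$ ranges over all jobs assigned to that machine so far. All ties are broken by index.

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{When $\tau_j$ completes on machine $i$:}
\begin{enumerate}
\item If $j\le N-K$, add $j$ to $H_i$. If now $|H_i|>\kappa$, move a job of smallest processing time from $H_i$ to $L_i$, and assign it to machine $i$.
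\item If $j=N-K$, empty all reserves by dispatching their jobs one after another.
\item If $j>N-K$, dispatch $j$.
\end{enumerate}
\textbf{When machine $i$ is idle at time $T$,} let $\theta$ be the length of the first unstarted test, or $\infty$ if there is none.
\begin{enumerate}
\item If the shortest unstarted processing operation assigned to $i$ has length at most $\min\{\theta,T\}$, start it.
\item Otherwise, if $i$ is open and $\theta\le T$, start the first unstarted test.
\item Otherwise, wait.
\end{enumerate}
\end{minipage}}
\end{center}

Operations are started one at a time. Before each start, all pending completions are handled in index order. Tests start in index order and have nondecreasing lengths, so they also complete in index order. In particular, all kept jobs are assigned before the first dispatch. Only dispatched jobs can migrate, and there are at most $2K\le k$ of them.

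\begin{theorem}\label{thm:general}
For all $m\ge2$ and $0\le k\le N$, and for arbitrary test times, root-balanced 1-SORT migrates at most $k$ jobs and satisfies
\[
\ALG\le\left(\frac{m^2}{z^2}\Bigl(r+\frac12\ln\frac{3m}b\Bigr)+\frac{16m}b+3\right)\OPT.
\]
Consequently, $\rho(m,N,k)\le r+O(1+\sqrt r)$, where the implied constant is absolute.
\end{theorem}

\subparagraph{Proof Setup.}
From now on, $L_i$ is the final set of jobs kept by machine $i$, and $H_i$ is its reserve just before the reserves are emptied. Let $L_i'$ be $L_i$ without the job that entered it last, if any. Put
\[
D:=\sum_i\ip{L_i'}{L_i'},
\qquad
F(s):=2s+\frac2b\sum_{j\in J}\min\{\sigma_j,s\}.
\]
The function $F$ is increasing. By Lemma~\ref{lem:opt},
\begin{equation}\label{eq:F}
\sum_{j\in J}F(\sigma_j)=2B+\frac{2Q}b\le\frac{4m}b\,\OPT.
\end{equation}
We first bound the cost in terms of $D$, and then bound $D$ by the root-load inequality.

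\begin{lemma}[Progress of tests]\label{lem:tests}
Every job $l$ satisfies $C(\tau_l)\le F(t_l)$.
\end{lemma}

\begin{proof}
Until $\tau_l$ starts, we have $\theta\le t_l$. So every operation started before $\tau_l$ has length at most $t_l$, and their total length is at most $2\sum_j\min\{\sigma_j,t_l\}$. During $[t_l,S(\tau_l))$ no open machine waits, so at least $b$ machines are running such operations. Hence $S(\tau_l)\le t_l+\frac2b\sum_j\min\{\sigma_j,t_l\}$.
\end{proof}

\begin{lemma}[Completion-time bound]\label{lem:cost}
$\ALG\le D/2+(16m/b+3)\,\OPT$.
\end{lemma}

\begin{proof}
Let $a_j$ be the length of time that job $j$ spends in a reserve. The reserves hold at most $K$ jobs, and they are empty after $C(\tau_{N-K})$. By Lemma~\ref{lem:tests},
\begin{equation}\label{eq:reserve}
\sum_ja_j\le K\cdot C(\tau_{N-K})\le\sum_{l>N-K}C(\tau_l)\le\sum_lF(\sigma_l).
\end{equation}

Fix a job $j$, and let $e_j:=F(\sigma_j)+a_j\ge p_j$. By Lemma~\ref{lem:tests}, at time $e_j$ job $j$ has been assigned, and every test of length at most $p_j$ has completed. Thus $p_j\le\min\{\theta,T\}$ at all times $T>e_j$. From then until $\pi_j$ starts, its machine never waits, and it starts only processing operations that precede $\pi_j$ in shortest-first order. No operation starts before the clock reaches its length, so any operation started by time $e_j$ ends by time $2e_j$. Therefore
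\[
C_j\le2e_j+p_j+\sum_lp_l,
\]
where $l$ ranges over the jobs assigned to the same machine that precede $j$ in shortest-first order. Summing over $j$ and using~\eqref{eq:F} and~\eqref{eq:reserve} gives
\[
\ALG\le\frac{16m}b\,\OPT+p(J)+Z,
\]
where $Z$ is the sum of $\min\{p_j,p_l\}$ over all unordered pairs of distinct jobs assigned to a common machine.

By~\eqref{eq:local}, pairs of kept jobs contribute at most $D/2+p(J)$ to $Z$. In every other pair, the job assigned later was dispatched. Dispatching $j$ adds at most the average over the machines, namely $\frac1m\sum_l\min\{p_j,p_l\}$ with $l$ ranging over all jobs assigned earlier. These pairs therefore contribute at most $Q/(2m)\le\OPT$. The lemma follows from $p(J)\le\OPT$.
\end{proof}

\begin{lemma}[Cost of kept jobs]\label{lem:kept}
$\displaystyle\frac D2\le\frac{m^2}{z^2}\Bigl(r+\frac12\ln\frac{3m}b\Bigr)\OPT$.
\end{lemma}

\begin{proof}
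Let $R$ be the $b$-th smallest final root load. Root loads never decrease, so an open machine always has root load at most $R$. The last job entered $L_i$ at the completion of some test on machine $i$. When that test began, the machine was open and its set of kept jobs was $L_i'$. Thus $M(L_i')\le R$, and~\eqref{eq:local} gives $D\le mR^2$. We may assume $R>0$.

Choose $m-b+1$ machines of final root load at least $R$. Each has kept a job. Its reserve therefore contains exactly $\kappa$ jobs, whose processing times are at least those of all its kept jobs. Among these machines, set aside the $b$ for which $\max_{j\in L_i}p_j$ is largest, and let $I$ be the set of the other $z$. If $l$ is one of the $b\kappa$ reserve jobs of the machines set aside, and $j\in L_i$ with $i\in I$, then $\min\{p_j,p_l\}=p_j$. Counting disjoint families of ordered pairs, we obtain
\[
Q\ge\ip JJ\ge D+\sum_{\substack{i,i'\in I\\i\ne i'}}\ip{L_i}{L_{i'}}+2b\kappa\sum_{i\in I}p(L_i).
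\]
Also, $mB\ge m\sum_{i\in I}p(L_i)$. Apply Lemma~\ref{lem:opt}, and then Lemma~\ref{lem:root} with $h:=m+2b\kappa$ and $\lambda:=\ln(1+2N/h)$. Since $R^2\ge D/m$ and $z\le m$, we get
\[
2m\,\OPT\ge D+R^2\psi_\lambda(z)\ge\frac Dm\bigl(z+\psi_\lambda(z)\bigr)=\frac{Dz}m\coth\frac\lambda{2z}.
\]
Hence
\[
\frac D2\le\frac{m^2}{z^2}\cdot z\tanh\Bigl(\frac\lambda{2z}\Bigr)\OPT
\le\frac{m^2}{z^2}\cdot m\tanh\Bigl(\frac\lambda{2m}\Bigr)\OPT.
\]
Finally, $m+k<3m+2m\kappa\le(3m/b)\,h$, so $\lambda\le\Lambda+\ln(3m/b)$. The Lipschitz property completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The explicit bound follows from Lemmas~\ref{lem:cost} and~\ref{lem:kept}. We have $m/b\le4+\sqrt r$ and $m^2/z^2\le16$, so all its terms other than $rm^2/z^2$ are $O(1+\sqrt r)$. Since $m-z\le2b$, $z\ge m/4$ and $r\le m$,
\[
r\Bigl(\frac{m^2}{z^2}-1\Bigr)=r\,\frac{(m-z)(m+z)}{z^2}\le\frac{40\,rb}m
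\le40\Bigl(\frac r{4+\sqrt r}+\frac rm\Bigr)\le40(\sqrt r+1).\qedhere
\]
\end{proof}

\begin{corollary}
For both uniform and arbitrary test times, the optimal deterministic ratio with at most $k$ migrations is $\Theta(1+\min\{m,\Lambda\})$, and it is $(1+o(1))\,r$ whenever $r\to\infty$. With $k=\lfloor\varepsilon N\rfloor$, its supremum over all $m\ge2$ and $N$ is $(\frac12+o(1))\ln\frac1\varepsilon$ as $\varepsilon\to0$.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:lb} and~\ref{thm:general} with $\rho_{\mathrm u}\ge1$ and $\tanh(1)\min\{m,\Lambda/2\}\le r\le\min\{m,\Lambda/2\}$. If $k=\lfloor\varepsilon N\rfloor$, then $m+k>\varepsilon N$, so $r\le\frac12\ln(1+2/\varepsilon)$. This value is approached by letting first $N$ and then $m$ tend to infinity.
\end{proof}

\section{Conclusion}\label{sec:con}

Constant deterministic ratios for obligatory-test scheduling on many machines depend on moving jobs between test and processing. Without migration the optimal ratio is $m$. With $N$ jobs and $k$ migrations it is given, up to lower-order terms, by the quantity $r$ in~\eqref{eq:r}.

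Our bounds differ by an additive constant for uniform tests without migration, but by $O(1+\sqrt r)$ in general. We do not know whether $r+O(1)$ is achievable for arbitrary test times or for all budgets. It is also open whether migration helps randomized algorithms at all, since Corollary~\ref{cor:rand} shows only that they stay below $2$ without it.

\begin{thebibliography}{99}
\bibitem{AE} S.~Albers and A.~Eckl. Scheduling with testing on multiple identical parallel machines. WADS 2021. arXiv:2105.02052.
\bibitem{AH} S.~Albers and M.~Hellwig. On the value of job migration in online makespan minimization. arXiv:1111.0773, 2011.
\bibitem{ADHP} Y.~Azar, N.~R. Devanur, Z.~Huang and D.~Panigrahi. Speed scaling in the non-clairvoyant model. SPAA 2015.
\bibitem{BIL} M.~Blue, S.~Im and A.~Lindermayr. Learning-augmented online scheduling with parsimonious preemption. arXiv:2605.23255, 2026.
\bibitem{Buld} F.~Buld. Exact competitive ratios of index rules for scheduling with obligatory testing. arXiv:2610.40554, 2026.
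\bibitem{DEL} K.~Dogeas, T.~Erlebach and Y.-C.~Liang. Scheduling with obligatory tests. ESA 2024. arXiv:2406.16734.
\bibitem{DEMM} C.~D\"urr, T.~Erlebach, N.~Megow and J.~Mei{\ss}ner. An adversarial model for scheduling with testing. \emph{Algorithmica} 82, 2020.
\bibitem{EEI} W.~L. Eastman, S.~Even and I.~M. Isaacs. Bounds for the optimal scheduling of $n$ jobs on $m$ processors. \emph{Management Science} 11, 1964.
\bibitem{HV} J.~A. Hoogeveen and A.~P.~A. Vestjens. Optimal on-line algorithms for single-machine scheduling. IPCO 1996.
\bibitem{KMS} M.~Kac, W.~L. Murdock and G.~Szeg\H{o}. On the eigen-values of certain Hermitian forms. \emph{Journal of Rational Mechanics and Analysis} 2, 1953.
\bibitem{LW} T.~Leinster and S.~Willerton. On the asymptotic magnitude of subsets of Euclidean space. \emph{Geometriae Dedicata} 164, 2013.
\bibitem{LL} K.-C.~Liang and Y.-C.~Liang. Hardness of obligatory-test scheduling on multiple machines. arXiv:2606.02029, 2026.
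\bibitem{McN} R.~McNaughton. Scheduling with deadlines and loss functions. \emph{Management Science} 6, 1959.
\bibitem{MUV} N.~Megow, M.~Uetz and T.~Vredeveld. Models and algorithms for stochastic online scheduling. \emph{Mathematics of Operations Research} 31, 2006.
\bibitem{MZ} N.~Megow and B.~Zondervan. The power of migration on identical machines is two. arXiv:2611.12034, 2026.
\bibitem{Roz} V.~Rozho\v{n}. Test or run? Scheduling jobs of unknown length. arXiv:2608.30911, 2026.
\end{thebibliography}

\end{document}
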